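# Finding very sparse non-identifiable vectors in polynomial time, for every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm which, for any rational matrix with $n$ rows and $N>n$ columns, finds in expected polynomial time a vector with $O(1+n/\ln(N/n))$ non-zero entries that $\ell_1$ minimization does not recover. The failure comes with a certificate. When $N/n\to\infty$ and $\ln N=o(n)$, the sparsity is at most $(1+o(1))\,n/\ln(N/n)$, which is optimal in the worst case up to a factor $2e$. Thus no public matrix allows $\ell_1$ minimization to avoid the logarithmic factor of compressed sensing against a polynomial-time adversary. The algorithm is a stationary random walk whose steps are signed columns. It also yields a single sparse vector on which all convex penalties invariant under signed permutations fail.

**Résumé**

**Recherche en temps polynomial de vecteurs très parcimonieux non identifiables, pour toute matrice.** *Nous donnons un algorithme probabiliste qui, pour toute matrice rationnelle à $n$ lignes et $N>n$ colonnes, trouve en temps moyen polynomial un vecteur à $O(1+n/\ln(N/n))$ coefficients non nuls que la minimisation $\ell_1$ ne reconstruit pas. Lorsque $N/n\to\infty$ et $\ln N=o(n)$, la parcimonie obtenue est optimale dans le pire cas à un facteur $2e$ près.*

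## 1. Introduction

Let $A$ be a matrix with $n$ rows and columns $a_1,\dots,a_N$, where $N>n$. For $y\in\operatorname{Im}(A)$, consider the problem

$$\min_{x\in\mathbb R^N}\|x\|_1\quad\text{subject to}\quad Ax=y. \qquad P_1(y)$$

We call $x$ *identifiable* when $P_1(Ax)$ has $x$ as its only solution. Dossal [7] proved that, for matrices in general position, the identifiable vectors form the closure of the set defined by the criterion of Fuchs. One motivation was to explain why certain algorithms succeed in finding very sparse vectors outside this closure. The greedy pursuit of Dossal, Peyré and Fadili [8] is such an algorithm, and the evidence given there for it is numerical. This raises a question: how sparse a non-identifiable vector can be found efficiently when nothing is assumed about $A$?

A linear dependence between $n+1$ columns gives one with at most $\lceil (n+1)/2\rceil$ non-zero entries. For $N\gg n$, much sparser ones always exist. Linial and Novik [14] showed that the worst-case order is $n/\ln(N/n)$, and Foucart, Pajor, Rauhut and Ullrich [10] obtained the asymptotic constant $2\ln 9$. These proofs are packing arguments, in the tradition of Garnaev and Gluskin [11]. They show that two among exponentially many sparse vectors have close images, but do not say which two.

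A pigeonhole argument need not have an efficient counterpart. Over $\mathbb F_2$, the same counting gives sparse dependences between the columns, and the presumed difficulty of finding them is used to build hash functions [2]. Over the reals, computing null space constants is NP-hard [18]. The lower bound of Do Ba, Indyk, Price and Woodruff [5] does use signals that are easy to generate, but it concerns stable recovery of signals that are not exactly sparse. One could therefore hope for a matrix with $o(k\ln(N/k))$ rows whose non-identifiable $k$-sparse vectors exist but cannot be found.

We show that there is no such matrix. To our knowledge, no earlier polynomial-time method reaches the order $n/\ln(N/n)$ for all matrices.

Three earlier ideas are related to the proof. Comparing the volume of a body with that of homothetic copies placed at its vertices goes back to Danzer and Grünbaum [4], and ratios close to $1$ are used for higher rank antipodality in [16]. Hiding a discrete choice behind a random point of a ball is a device of Ajtai, Kumar and Sivakumar [1]. Balancing vectors by a walk with a prescribed stationary law appears in Liu, Sah and Sawhney [15].

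We write $I(x)$ for the support of $x$ and $\|y\|_A$ for the value of $P_1(y)$. This is a norm on $\operatorname{Im}(A)$, with unit ball

$$B_A=\operatorname{conv}\{\pm a_1,\dots,\pm a_N\}.$$

For rational data it is computed by linear programming. Polynomial time refers to the bit size of the input.

**Definition 1.1** *Let $\theta\ge1$. A pair $(x,x')$ is a $(k,\theta)$-counterexample for $A$ if*

$$|I(x)|\le k,\qquad Ax=Ax',\qquad \theta\|x'\|_1<\|x\|_1 .$$

In that case $x'$ certifies that $x$ is not a solution of $P_1(Ax)$, and $\theta$ measures the size of the failure.

## 2. Contributions

The main result is non-asymptotic.

**Theorem 2.1** *Let $A\in\mathbb Q^{n\times N}$, let $2\le q\le k\le N$ be integers, and set*

$$M=N\left(1-\frac1q\right)^n .$$

*A randomized algorithm computes, in expected polynomial time, $x\in\mathbb Z^N$ and $x'\in\mathbb Q^N$ such that*

$$|I(x)|\le k,\qquad Ax=Ax',\qquad \|x'\|_1<q,\qquad \|x\|_1>k-\frac{2k^2}{M}.$$

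*If $M\ge k^2$, then $x$ has exactly $k$ non-zero entries, all equal to $\pm1$.*

Let $U=\{\pm e_1,\dots,\pm e_N\}$ be the set of signed coordinate vectors. One run of the algorithm is as follows.

1. Draw $y$ uniformly in $(q-1)B_A$ and, independently, $u_0$ uniformly in $U$. Set $z_0=y+Au_0$.
2. For $t=1,\dots,k$, draw $u_t$ uniformly among the $u\in U$ such that $\|z_{t-1}-Au\|_A\le q-1$. Set $z_t=z_{t-1}-2Au_t$.
3. Set $x=u_1+\dots+u_k$ and let $x'$ be a solution of $P_1(Ax)$.

Taking $q=k$, we obtain a non-identifiable vector with $k$ entries $\pm1$ as soon as $N\ge k^2\,(k/(k-1))^n$. For $k=2$ this condition is sharp up to a constant factor, since Novik [17] constructs centrally symmetric 2-neighborly polytopes in $\mathbb R^n$ with $2^{n-1}+2$ vertices. For larger $k$ we get the following.

**Theorem 2.2** *Let $A\in\mathbb Q^{n\times N}$ with $N>n$, and let $\theta\ge1$ be rational. A $(k,\theta)$-counterexample for $A$ can be computed in expected polynomial time in each of the following cases.*

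*(i) For a given rational $\varepsilon\in(0,1)$, one has $2k<\varepsilon N$ and*

$$n\le\left(\frac{(1-\varepsilon)k}{\theta}-2\right)\ln\frac{\varepsilon N}{2k}.$$

*(ii) $k=\left\lceil 4\theta\left(1+\dfrac{n}{\ln(N/n)}\right)\right\rceil$.*

*(iii) The number $\theta$ is fixed, $N/n\to\infty$, $\ln N=o(n)$, and $k$ is a suitable integer, independent of $A$, with*

$$k=(\theta+o(1))\,\frac{n}{\ln(N/n)} .$$

In the regime of (iii), Donoho and Tanner [6, Theorems 1.5 and 1.6] proved that, for fixed $\varepsilon>0$ and with probability tending to $1$, a Gaussian matrix identifies all vectors with at most $(1-\varepsilon)n/(2e\ln(N/n))$ non-zero entries. This property survives small perturbations, so it also holds for some rational matrices. For $\theta=1$, no algorithm can therefore improve (iii) for all matrices by more than a factor $2e$, whatever its running time.

The failure extends to other penalties.

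**Theorem 2.3** *Let $A\in\mathbb Q^{n\times N}$ with $N>n$.*

*(i) From a rational $(k,1)$-counterexample one can compute, in polynomial time, a vector $w$ with $|I(w)|\le k$ and the following property. For every convex $f:\mathbb R^N\to\mathbb R$ invariant under permutations and sign changes of the coordinates, $w$ is not the unique minimizer of $f$ on $\{x: Ax=Aw\}$.*

*(ii) One can compute, in expected polynomial time, a non-zero $v\in\operatorname{Ker}(A)$ such that*

$$\|v\|_2\ge\frac18\min\left\{1,\sqrt{\frac{\ln(eN/n)}{n}}\right\}\|v\|_1 .$$

Part (i) covers the elastic net, the sorted $\ell_1$ norms and the $k$-support norms, for all values of their parameters at once. Part (ii) is a constructive form of the lower bound on the Gelfand widths of the $\ell_1$ ball, whose order is optimal [11, 13].

The algorithm above solves many linear programs. A second aim of [8] was to find ill-conditioned submatrices, and for this a Gaussian version of the walk needs only matrix-vector products. In the next statement, an arithmetic operation on real numbers, an evaluation of an elementary function and a Gaussian or uniform draw each count as one operation.

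**Theorem 2.4** *Suppose that $\|a_j\|_2\le1$ for all $j$. Let $1\le k\le N$ and $\varepsilon\in(0,1)$ satisfy*

$$\tau:=\sqrt{2\ln(N/k)}-\sqrt{2\ln(16/\varepsilon)}>0 .$$

*In $O(knN)$ operations one can compute $x\in\mathbb Z^N$ with $|I(x)|\le k$ such that, with probability at least $2/3$,*

$$\|x\|_2^2\ge(1-\varepsilon)k\qquad\text{and}\qquad\|Ax\|_2\le1+\frac{\sqrt n+3}{\tau}.$$

When $N/k\to\infty$ and $\ln N=o(n)$, letting $\varepsilon$ tend slowly to $0$ gives a submatrix with $k$ columns whose least singular value $\sigma$ satisfies $\sigma^2\le(1+o(1))\,n/(2k\ln(N/k))$.

These guarantees are worst-case bounds. They do not say that the output is close to the sparsest non-identifiable vector of the given matrix. We do not know whether Theorem 2.1 has a deterministic version, nor whether the dependence on $\theta$ in Theorem 2.2 can be made logarithmic.

## 3. Preliminary Lemmas

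Both algorithms are instances of one walk. In this section $A$ has $r$ rows, $p$ is a probability density on $\mathbb R^r$, and $\tau>0$. Set

$$\pi(z)=\frac1{2N}\sum_{u\in U}p(z-\tau Au).$$

This is the density of $y+\tau Au$ when $y$ has density $p$ and $u$ is independent of $y$ and uniform in $U$.

Let $z_0$ have density $\pi$. For $t=1,\dots,k$, given the past, choose $u_t$ and define $z_t$ by

$$\mathbb P(u_t=u\mid\text{past})=\frac{p(z_{t-1}-\tau Au)}{2N\,\pi(z_{t-1})},\qquad z_t=z_{t-1}-2\tau Au_t. \tag{1}$$

The vector $x=u_1+\dots+u_k$ has integer entries, at most $k$ of them non-zero, and

$$Ax=\frac{z_0-z_k}{2\tau}. \tag{2}$$

The first lemma will bound $Ax$ independently of $k$. It also shows that the denominators in (1) are almost surely positive.

**Lemma 3.1** *Each $z_t$ has density $\pi$. Moreover, for each $t\ge1$, the vector $y_t=z_{t-1}-\tau Au_t$ has density $p$, the vector $u_t$ is uniform in $U$, and the two are independent.*

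*Proof:* Suppose that $z_{t-1}$ has density $\pi$. By (1), the pair $(z_{t-1},u_t)$ has density $p(z-\tau Au)/(2N)$ with respect to the product of the Lebesgue and counting measures. For each $u$, translate the first variable by $-\tau Au$. The pair $(y_t,u_t)$ then has density $p(y)/(2N)$, which is the second assertion.

Since $U=-U$, the pair $(y_t,-u_t)$ has the same law as $(y_t,u_t)$. Hence $z_t=y_t+\tau A(-u_t)$ has density $\pi$, and the lemma follows by induction. ■

It remains to show that the walk seldom undoes its own steps. Call step $t$ a *repetition* if $u_t\in\{\pm u_1,\dots,\pm u_{t-1}\}$, and let $R$ be the number of repetitions. A step that is not a repetition raises the $\ell_1$ norm of the partial sum by $1$. A repetition lowers it by at most $1$. Therefore

$$\|x\|_1\ge k-2R. \tag{3}$$

**Lemma 3.2** *Let $g$ be a probability density on $\mathbb R^r$ and let $K>0$. Put*

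$$\delta=\mathbb P\big(p(y)>K\,g(y+\tau Au)\big),$$

*where $y$ has density $p$ and $u$ is independent of $y$ and uniform in $U$. Then*

$$\mathbb E R\le\frac{k(k-1)K}{2N}+k\delta .$$

*Proof:* Let $E_t$ be the event $\{p(z_{t-1}-\tau Au_t)\le K g(z_{t-1})\}$. By Lemma 3.1, its complement has probability $\delta$.

Given the past, at most $2(t-1)$ values of $u_t$ produce a repetition. By (1), each such value for which $E_t$ holds has conditional probability at most $Kg(z_{t-1})/(2N\pi(z_{t-1}))$. Since $z_{t-1}$ has density $\pi$,

$$\mathbb P(\text{step $t$ is a repetition, and } E_t)\le\frac{(t-1)K}{N}\int_{\{\pi>0\}}\frac{g(z)}{\pi(z)}\,\pi(z)\,dz\le\frac{(t-1)K}{N}.$$

Adding $\delta$ and summing over $t$ gives the result. ■

The last lemma is the classical theorem on sampling from a convex body, due to Dyer, Frieze and Kannan [9]; see also [12]. We state it for an almost uniform point given to finitely many digits.

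**Lemma 3.3** *Let $C\subset\mathbb R^r$ be a convex body given by a membership oracle. Suppose that it lies between the Euclidean balls centered at $0$ with rational radii $0<r_1\le r_2$, and let $\eta\in(0,1)$ be rational. In time polynomial in $r$ and in the bit sizes of $r_1,r_2,\eta$, one can generate a random rational point $\tilde y$ which can be coupled with a uniform point $y$ of $C$ so that*

$$\mathbb P\big(\|y-\tilde y\|_2\le\eta r_1\big)\ge 9/10 .$$

## 4. Proofs

### 4.1. *Proof of theorem 2.1*

If $A=0$, take $x=e_1+\dots+e_k$ and $x'=0$. Otherwise keep a maximal family of $r\le n$ independent rows. This does not change the kernel, and $B_A$ becomes a convex body of $\mathbb R^r$. We keep the original value of $M$.

*The walk with exact sampling.* Take $\tau=1$, let $p$ be the uniform density on $(q-1)B_A$, and let $g$ be the uniform density on $qB_A$. The walk (1) is then the one described in Section 2.

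If $y\in(q-1)B_A$ and $u\in U$, then $y+Au\in qB_A$. Lemma 3.2 therefore applies with $\delta=0$ and

$$K=\frac{\operatorname{vol}(qB_A)}{\operatorname{vol}((q-1)B_A)}=\Big(\frac q{q-1}\Big)^r\le\frac NM .$$

It gives $\mathbb ER\le k^2/(2M)$. By Markov's inequality, $R<k^2/M$ with probability at least $1/2$.

By Lemma 3.1, the points $z_0$ and $z_k$ have a density supported in $qB_A$. Almost surely they lie in its interior, and (2) yields

$$\|Ax\|_A\le\tfrac12\big(\|z_0\|_A+\|z_k\|_A\big)<q .$$

Hence, with probability at least $1/2$,

$$R<\frac{k^2}{M}\qquad\text{and}\qquad\|Ax\|_A<q. \tag{4}$$

Suppose that (4) holds. Any solution $x'$ of $P_1(Ax)$ satisfies $\|x'\|_1<q$, and (3) gives $\|x\|_1>k-2k^2/M$. If $M\ge k^2$, then $R=0$, so $x$ has exactly $k$ non-zero entries, all equal to $\pm1$. Thus (4) implies every conclusion of the theorem.

*Finite precision.* Once $u_0$ is drawn, the choice of $u_1,\dots,u_k$ depends on $y$ only through tests of the form

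$$\|y+Ah\|_A\le q-1,\qquad h=u_0-2(u_1+\dots+u_{t-1})-u,$$

with $1\le t\le k$ and $u\in U$. These vectors $h$ belong to a fixed set $H$ with at most $(2N)^{k+2}$ elements. Put

$$\eta=\frac1{120\,r\,(2N)^{k+2}} .$$

For a fixed $h$, a comparison of volumes gives

$$\mathbb P\Big(\big|\,\|y+Ah\|_A-(q-1)\big|\le\eta(q-1)\Big)\le(1+\eta)^r-(1-\eta)^r\le6r\eta .$$

So, with probability at least $19/20$, this event occurs for no $h\in H$.

Membership in $B_A$ is a linear program. Moreover $B_A$ contains the cross-polytope spanned by $r$ independent columns, and it is contained in the ball of radius $\max_j\|a_j\|_2$. It therefore lies between two centered balls whose radii have polynomial bit size. Apply Lemma 3.3 to $B_A$ and multiply by $q-1$. Since $\eta$ has polynomial bit size, we obtain in polynomial time a rational point $\tilde y$ such that

$$\|y-\tilde y\|_A\le\eta(q-1)$$

with probability at least $9/10$.

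Run the walk from $\tilde y$ in exact rational arithmetic, and abandon the run if no $u$ is admissible at some step. With probability at least $17/20$, all the tests indexed by $H$ have the same outcome at $y$ and at $\tilde y$. On this event the two walks can be coupled so as to make the same choices. The rational run therefore satisfies (4) with probability at least $1/2-3/20>1/3$.

Apart from the sampling, a run solves at most $2Nk+1$ linear programs of polynomial size, and (4) can be checked exactly. We repeat independent runs until it holds. The expected number of runs is less than $3$. ■

### 4.2. *Proof of theorem 2.2*

(i) The hypotheses force $(1-\varepsilon)k/\theta>2$. The integer $q=\lfloor(1-\varepsilon)k/\theta\rfloor$ thus satisfies $2\le q\le k\le N$ and $q-1\ge(1-\varepsilon)k/\theta-2$. Consequently

$$\Big(1-\frac1q\Big)^{-n}\le\exp\Big(\frac n{q-1}\Big)\le\frac{\varepsilon N}{2k},$$

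that is, $M\ge2k/\varepsilon$. Theorem 2.1 provides a pair with $|I(x)|\le k$, $Ax=Ax'$ and

$$\|x\|_1>(1-\varepsilon)k\ge\theta q>\theta\|x'\|_1 .$$

(ii) Write $L=\ln(N/n)$. If $k>n$, let $x$ be a non-zero vector of $\operatorname{Ker}(A)$ supported on the first $n+1$ indices, and take $x'=0$.

If $k\le n$, the definition of $k$ gives $L>4$. Then $4k<N$ and

$$\ln\frac N{4k}\ge L-\ln4\ge\frac L2,\qquad\frac k{2\theta}-2\ge\frac{2n}L .$$

So (i) applies with $\varepsilon=1/2$.

(iii) Here $L\to\infty$ and $n/L\to\infty$. Take

$$\varepsilon=\frac1{\lceil L\rceil},\qquad L'=L-\ln\frac2\varepsilon,\qquad k=\left\lceil\frac\theta{1-\varepsilon}\Big(2+\frac n{L'}\Big)\right\rceil .$$

Then $L'=(1-o(1))L$ and $k=(\theta+o(1))\,n/L$. In particular $k\le n$ eventually, and so $\ln(\varepsilon N/(2k))\ge L'>0$. Since $(1-\varepsilon)k/\theta-2\ge n/L'$, case (i) applies. ■

### 4.3. *Proof of theorem 2.3*

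Let $(x,x')$ be a $(k,1)$-counterexample. Put $I=I(x)$ and $v=x-x'\in\operatorname{Ker}(A)$. Then

$$\|v_I\|_1\ge\|x\|_1-\|x'_I\|_1>\|x'_{I^c}\|_1=\|v_{I^c}\|_1 .$$

Let $w$ be obtained from $v$ by keeping $\min(k,N)$ entries of largest absolute value and setting the others to $0$. Put $w'=w-v$. We have

$$Aw=Aw',\qquad\|w'\|_1<\|w\|_1,\qquad\|w\|_1+\|w'\|_1=\|v\|_1. \tag{5}$$

(i) For $c\in\mathbb R^N$, write $c_1^*\ge\dots\ge c_N^*$ for its absolute values in decreasing order. For every $t$,

$$\sum_{i\le t}(w')_i^*\le\sum_{i\le t}w_i^* .$$

Indeed, for $t\le k$ the inequality holds term by term. For $t>k$ the right side equals $\|w\|_1$, and (5) applies. Summation by parts gives, for every $c$,

$$\langle c,w'\rangle\le\sum_ic_i^*(w')_i^*\le\sum_ic_i^*w_i^* .$$

The last sum is the maximum of $\langle c,\cdot\rangle$ over the signed permutations of $w$. By separation, $w'$ lies in their convex hull. Hence $f(w')\le f(w)$ for every $f$ as in the statement, while $w'\ne w$ and $Aw'=Aw$.

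(ii) By Theorem 2.2(ii) and the first case of its proof, we can compute a $(k,1)$-counterexample with

$$k=\min\big\{n+1,\ \lceil4(1+n/L)\rceil\big\},\qquad L=\ln(N/n).$$

If $L\le1$, then $k\le2n\le4n/(1+L)$. If $L>1$, then $k\le5+8n/(1+L)$. In both cases $k\le13\max\{1,n/(1+L)\}$. From (5),

$$\|v\|_2\ge\|w\|_2\ge\frac{\|w\|_1}{\sqrt k}>\frac{\|v\|_1}{2\sqrt k}.$$

The result follows because $1+L=\ln(eN/n)$ and $2\sqrt{13}<8$. ■

### 4.4. *Proof of theorem 2.4*

Run the walk (1) with the stated $\tau$ and with $p$ the standard Gaussian density on $\mathbb R^n$. The probability of choosing $u$ at step $t$ is proportional to

$$\exp\Big(\tau\langle z_{t-1},Au\rangle-\frac{\tau^2}2\|Au\|_2^2\Big),$$

so each step costs $O(nN)$ operations.

Put $s=\sqrt{2\ln(16/\varepsilon)}$. We apply Lemma 3.2 with $g=p$ and

$$K=e^{\tau^2/2+s\tau}=e^{(\tau+s)^2/2-s^2/2}=\frac{\varepsilon N}{16k}.$$

For $b=\tau Au$ one has $\|b\|_2\le\tau$ and

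$$\ln\frac{p(y)}{p(y+b)}=\langle y,b\rangle+\frac12\|b\|_2^2\le\langle y,b\rangle+\frac{\tau^2}2 .$$

Thus $\delta\le\mathbb P(\langle y,b\rangle>s\tau)\le e^{-s^2/2}=\varepsilon/16$. Lemma 3.2 gives

$$\mathbb ER\le\frac{\varepsilon k}{32}+\frac{\varepsilon k}{16}\le\frac{\varepsilon k}8 .$$

So $R\le\varepsilon k/2$ with probability at least $3/4$. On this event, (3) and the integrality of $x$ yield $\|x\|_2^2\ge\|x\|_1\ge(1-\varepsilon)k$.

By Lemma 3.1 and Gaussian concentration (see [3]), each of $\|z_0\|_2$ and $\|z_k\|_2$ exceeds $\sqrt n+3+\tau$ with probability at most $e^{-9/2}<1/24$. When neither does, (2) gives

$$\|Ax\|_2\le\frac{\sqrt n+3+\tau}{\tau}.$$

Both conclusions hold with probability at least $3/4-1/12=2/3$. ■
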